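\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}{\mathrm{s}}
\newcommand{\rmw}{\mathrm{w}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\HB}{\mathcal{H}_B}
\newcommand{\dsw}{d_{\rms\wedge\rmw}}
\newcommand{\rsw}{\rho_{\rms\to\rmw}}
\newcommand{\Tw}{\widehat{\Theta}_{\rmw}}
\newcommand{\Ts}{\widehat{\Theta}_{\mathrm{w2s}}}
\newcommand{\pis}{\widehat{\pi}_{\mathrm{w2s}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
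\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Weak-to-Strong Decision-Risk Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When outcomes are expensive to observe and contexts are cheap, a decision maker can fit a weak model to the few labels at hand and let it supervise a strong model on unlabeled contexts. Ji and Xu (2026) bound the excess decision risk of this weak-to-strong (W2S) procedure in terms of the correlation dimension of the two feature mappings. We give a short, self-contained proof of their theorem. Its first step bounds the student's risk by the teacher's error and the cost of imitating the teacher. Its second step bounds the teacher's error by one orthogonal projection at the population level. No auxiliary estimator or random matrix estimate is needed. The resulting inequality has explicit constants and implies the original one term by term. It holds for every sample size, for nonsmooth and constrained problems, and for features with only two moments.
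\end{abstract}

\section{Introduction}

In contextual stochastic optimization, an action such as an order quantity or a price is chosen after a context is seen and before a random outcome is revealed. The law of the outcome has to be learned, and records that include the outcome are often far fewer than records that contain only the context. Weak-to-strong (W2S) training \citep{burns2024} uses both kinds: a teacher is fitted to the first, and a student is fitted to the teacher's predictions on the second.

\citet{ji2026} analyze a version in which the student minimizes decision cost under the teacher's predicted distributions. Their main result, Theorem~1 of that paper, bounds the student's excess decision risk. The teacher's estimation error enters the bound through the \emph{correlation dimension}, a measure of the overlap between the two feature mappings.

Their proof passes through a third model, the least-squares fit of the teacher's logits on the unlabeled sample. Analyzing that fit requires a random projection, a lower bound on a sample covariance matrix, sub-Gaussian moment estimates, and two uniform deviation bounds for squared losses. Yet the algorithm never computes the fit. We are led to ask:
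\begin{center}
\emph{Can the W2S bound be proved by comparing the student directly with its teacher?}
\end{center}

Such a comparison looks too crude, because it charges the student for all of the teacher's error. The observation behind this paper is that the bound already pays for all of it. Split the teacher's error along the span of the strong features. The part inside the span is controlled by the correlation dimension and the weak approximation error. The part outside is at most the distance from the teacher to the span plus the distance from the truth to the span, and the bound contains a term for each of these distances.

\subsection{Our contribution}

The model and the theorem are due to \citet{ji2026}. We add the following.
\begin{enumerate}
\item \textbf{A simpler proof.} The original argument uses nine lemmas, and it imports a vector contraction inequality and a concentration theorem for sub-Gaussian matrices. Ours uses the Pythagorean theorem and two elementary lemmas. Both lemmas are proved in full, including the one case of contraction that we need.
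\item \textbf{A stronger statement.} Theorem~\ref{thm:main} dispenses with smoothness, sub-Gaussian tails, fourth moments, norm bounds on the teacher and on the least-squares fit, and the lower bound on the sample size. It also has fewer terms and a better dependence on the problem parameters. Corollary~\ref{cor:jx} recovers the original statement with implied constant $4$.
\end{enumerate}

\subsection{Relevant literature}

The closest work is \citet{ji2026}, which contains the only earlier proof of the bound that we know. Our tools come from three areas.

\paragraph{Contextual optimization.}
\citet{qi2025} obtain generalization bounds for plug-in policies by combining a Lipschitz property of the optimization oracle with a multivariate Rademacher complexity. Ji and Xu follow this route for the student's training loss, and so does our Step~1. Stability of minimizers under quadratic growth is classical \citep[Section~4.4]{bonnans2000}. Comparing two excess costs up to a factor and an additive error, as in Lemma~\ref{lem:regret}, is the notion of closeness studied by \citet{huang2023}.

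\paragraph{Weak-to-strong generalization.}
The correlation dimension originates in \citet{dong2025}. Projection of the teacher onto the student's class is central to \citet{charikar2024}; see also \citet{xue2025} and \citet{li2026}. Those papers use the projection to describe what a student trained with squared loss inherits. Our Step~2 applies the same geometry to bound the error of the teacher itself, so the student need not be a projection.

\paragraph{Rademacher complexity.}
Lemma~\ref{lem:erm} is a standard type of bound. Its proof is the replacement argument of \citet{maurer2016}, which extends that of \citet{meir2003}. Our loss is Lipschitz in the maximum norm, so a one-line estimate takes the place of Khintchine's inequality in that argument.

\paragraph{Organization.}
Section~\ref{sec:setting} recalls the model. Section~\ref{sec:analysis} states and proves the bound, and Appendix~\ref{app:proofs} supplies the proofs of the two lemmas.

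\paragraph{Notation.}
We write $\norm{\cdot}_F$ and $\norm{\cdot}_{\mathrm{op}}$ for the Frobenius and operator norms. For an $\R^K$-valued function $g$ of the context, $\norm{g}^2=\E_x\norm{g(x)}_2^2$. The vector $\softmax(u)$ has entries $e^{u_k}/\sum_j e^{u_j}$. Negative powers of a positive semidefinite matrix are taken on its range and vanish on its kernel. We set $0\cdot\infty=0$.

\section{The Setting}\label{sec:setting}

The definitions in this section follow \citet{ji2026}.

\subsection{Problem Setup}

\paragraph{Decisions and risk.}
A context $x\in\mathcal X$ has law $\mathcal D_x$. Given $x$, the outcome $\xi\in\{z_1,\dots,z_K\}$ has law $P^*(x)$. An action $a$ in a nonempty closed convex set $\calA\subseteq\R^d$ costs $c(a,\xi)$. The plug-in action for a probability vector $p$ is
\[
\tilde w(p)=\argmin_{a\in\calA}\ \sum_{k=1}^K p_k\,c(a,z_k).
\]
A policy $\pi:\mathcal X\to\calA$ has risk $R(\pi)=\E\,c(\pi(x),\xi)$, and the benchmark is $R^*=R(\tilde w\circ P^*)$. For a logit vector $u\in\R^K$ we abbreviate
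\[
f_u(a)=\sum_{k=1}^K\softmax_k(u)\,c(a,z_k),\qquad w_u=\tilde w(\softmax(u)).
\]

\paragraph{The two feature mappings.}
The strong and weak features are fixed measurable maps $\phi_\rms,\phi_\rmw:\mathcal X\to\R^{d_\phi}$, with second-moment matrices $\Sigma_\rms=\E[\phi_\rms\phi_\rms^\top]$ and $\Sigma_\rmw=\E[\phi_\rmw\phi_\rmw^\top]$.

\begin{definition}[intrinsic and correlation dimensions]
Put $d_\rms=\rank\Sigma_\rms$, $d_\rmw=\rank\Sigma_\rmw$, and
\[
\dsw=\norm{M}_F^2,\qquad\text{where}\quad M=\Sigma_\rms^{-1/2}\,\E[\phi_\rms\phi_\rmw^\top]\,\Sigma_\rmw^{-1/2}.
\]
\end{definition}
By Cauchy--Schwarz, $u^\top Mv=\E[(u^\top\Sigma_\rms^{-1/2}\phi_\rms)(v^\top\Sigma_\rmw^{-1/2}\phi_\rmw)]\le\norm{u}_2\norm{v}_2$. Hence $\norm{M}_{\mathrm{op}}\le1$ and $\dsw\le\rank M\le d_\rmw$.

\subsection{The W2S Framework}

\paragraph{Weak model.}
The teacher is any estimator $\Tw\in\R^{d_\phi\times K}$ computed from a labeled sample $\tilde\calB$. We denote its logit map by $t(x)=\Tw^\top\phi_\rmw(x)$.

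\paragraph{W2S model.}
The unlabeled sample $\calB=\{x_j\}_{j=1}^N$ is i.i.d.\ from $\mathcal D_x$ and independent of the teacher. Fix $B>0$ and let $\HB=\{\Theta\in\R^{d_\phi\times K}:\norm{\Theta}_F\le B\}$. The student is any measurable choice of
\begin{equation}\label{eq:student}
\Ts\in\argmin_{\Theta\in\HB}\ \frac1N\sum_{j=1}^N f_{t(x_j)}\big(w_{\Theta^\top\phi_\rms(x_j)}\big),
\end{equation}
and its policy is $\pis(x)=\tilde w\big(\softmax(\Ts^\top\phi_\rms(x))\big)$.

\section{Analysis of the W2S Framework}\label{sec:analysis}

We list the hypotheses, state the bound, check that it contains the theorem of Ji and Xu, and then prove it.

\subsection{Blanket assumptions}

\begin{assumption}[logits and features]\label{ass:logits}
There is a measurable $\eta^*:\mathcal X\to\R^K$, with entries summing to zero, such that $P^*(x)=\softmax(\eta^*(x))$. The maps $\eta^*$, $\phi_\rms$ and $\phi_\rmw$ are square integrable.
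\end{assumption}

\begin{assumption}[cost function]\label{ass:cost}
Each $c(\cdot,z_k)$ is continuous and $\mu$-strongly convex on $\calA$, with $\mu>0$. It is $G$-Lipschitz on the convex hull $\calW$ of the plug-in actions.
\end{assumption}

The first part of Assumption~\ref{ass:cost} ensures that $\tilde w(p)$ exists and is unique. The two approximation errors and the imitation error are
\begin{gather*}
\rho_\rms=\min_{\Theta\mathbf 1=0}\norm{\Theta^\top\phi_\rms-\eta^*}^2,\qquad
\rho_\rmw=\min_{\Theta\mathbf 1=0}\norm{\Theta^\top\phi_\rmw-\eta^*}^2,\\
\rsw=\inf_{\Theta\in\HB}\norm{\Theta^\top\phi_\rms-t}^2 .
\end{gather*}
Fix any minimizer $\Theta_\rmw^*$ for $\rho_\rmw$ and put $\Delta=\Tw-\Theta_\rmw^*$. Both $\rsw$ and $\Delta$ depend on the teacher and are therefore random.

\subsection{W2S decision-risk upper bound}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:logits} and~\ref{ass:cost} hold. For every $N\ge1$,
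\begin{equation}\label{eq:main}
\begin{split}
\E_{\tilde\calB,\calB}\big[R(\pis)-R^*\big]\le\frac{G^2}{\mu}\bigg(&4\,\E\rsw+4B\sqrt{\frac{K\tr\Sigma_\rms}{N}}\\
&+2\,\dsw\,\lambda_{\max}(\Sigma_\rmw)\,\E\norm{\Delta}_F^2+2\rho_\rmw+2\rho_\rms\bigg).
\end{split}
\end{equation}
\end{theorem}

Ji and Xu work under stronger hypotheses. They take $\calA=\R^d$, $\mu I\preceq\nabla_a^2c\preceq LI$, and $\norm{\nabla_ac}_2\le G$ on $\calW$. Their true logits $\eta^*$ have a fourth moment, and their features are jointly sub-Gaussian. They also require that $N\gtrsim d_\rms$ and that the least-squares fit of $t$ on $\calB$ lie in $\HB$ almost surely. Their statement involves an almost sure bound $B_\Theta^\rmw$ on $\norm{\Tw}_F$, the constant $C_{\mathrm{unif}}=\max_k|c(w_0,z_k)|$, and the moments
\begin{gather*}
m_\rms=(\E\norm{\phi_\rms}_2^4)^{1/4},\qquad m_\rmw=(\E\norm{\phi_\rmw}_2^4)^{1/4},\qquad m_*=(\E\norm{\eta^*}_2^4)^{1/4},\\
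m_{\rms\rmw}=\big(\E[\norm{\phi_\rms}_2^2\norm{\phi_\rmw}_2^2]\big)^{1/2}.
\end{gather*}

\begin{corollary}[Theorem~1 of \citealp{ji2026}]\label{cor:jx}
Under the hypotheses just listed, $\E_{\tilde\calB,\calB}[R(\pis)-R^*]$ is at most $4$ times
\begin{align*}
&\Big(\frac{L^2KG^2}{\mu^3}+\frac{LKG^2}{\mu^2}\Big)
\Big(\E\rsw+\frac{(B_\Theta^\rmw)^2m_\rmw^2+B^2m_\rms^2+BB_\Theta^\rmw m_{\rms\rmw}}{\sqrt N}\Big)\\
&\quad+\frac{LKG^2}{\mu^2}\cdot\frac{m_*^2+B\sqrt{\tr\Sigma_\rms}+Bm_*m_\rms}{\sqrt N}+\frac{LC_{\mathrm{unif}}}{\mu\sqrt N}\\
&\quad+\frac{LKG^2}{\mu^2}\bigg(\lambda_{\max}(\Sigma_\rmw)\,\E\norm{\Delta}_F^2\Big(\dsw+\frac{d_\rms(d_\rmw-\dsw)}{N}\Big)+\rho_\rmw+\rho_\rms\bigg).
\end{align*}
\end{corollary}

\begin{proof}
These hypotheses imply Assumptions~\ref{ass:logits} and~\ref{ass:cost}. Since $L\ge\mu$ and $K\ge1$, we have $G^2/\mu\le\sqrt K\,G^2/\mu\le LKG^2/\mu^2$. So each of the five terms of \eqref{eq:main} is at most $4$ times its counterpart above. The remaining terms are nonnegative, because $\dsw\le d_\rmw$.
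\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\kappa=G^2/\mu$. We work throughout with the regret of acting on logits $v$ when the outcome follows logits $u$:
\[
r(u,v)=f_u(w_v)-f_u(w_u)\ge0 .
\]
The first lemma says how the regret responds to a change in either argument.

\begin{lemma}\label{lem:regret}
For all $u,v,y\in\R^K$,
\begin{align}
r(u,y)&\le2\,r(v,y)+\kappa\norm{u-v}_\infty^2,\label{eq:transfer}\\
|r(y,u)-r(y,v)|&\le\kappa\norm{u-v}_\infty.\label{eq:lip}
\end{align}
\end{lemma}

Taking $y=v$ in \eqref{eq:transfer} gives
\begin{equation}\label{eq:quad}
r(u,v)\le\kappa\norm{u-v}_2^2 .
\end{equation}
The second lemma handles all the randomness of the unlabeled sample.

\begin{lemma}\label{lem:erm}
Let $\ell:\mathcal X\times\R^K\to\R$ be measurable, with $\E|\ell(x,0)|<\infty$ and $|\ell(x,u)-\ell(x,v)|\le\kappa\norm{u-v}_\infty$. Put $\ell_\Theta(x)=\ell(x,\Theta^\top\phi_\rms(x))$ and $J(\Theta)=\E_x\ell_\Theta(x)$. If $\widehat\Theta$ is a measurable minimizer of $\sum_j\ell_\Theta(x_j)$ over $\HB$, then
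\[
\E_\calB J(\widehat\Theta)\le\inf_{\Theta\in\HB}J(\Theta)+2\kappa B\sqrt{K\tr\Sigma_\rms/N}.
\]
\end{lemma}

Appendix~\ref{app:proofs} proves both lemmas. From here on we condition on the teacher. This fixes $t$, $\Delta$ and $\rsw$ and leaves the law of $\calB$ unchanged.

\subsubsection*{Step 1: from the student to the teacher.}

Take $\ell(x,u)=r(t(x),u)$, which satisfies the hypotheses of Lemma~\ref{lem:erm} by \eqref{eq:lip} and \eqref{eq:quad}. The empirical mean of $\ell_\Theta$ differs from the objective in \eqref{eq:student} by a quantity free of $\Theta$, so the lemma applies to $\Ts$. Moreover, $\inf_{\HB}J\le\kappa\rsw$ by \eqref{eq:quad}. Now \eqref{eq:transfer}, with $u=\eta^*(x)$ and $v=t(x)$, yields
\[
R(\pis)-R^*=\E_x\,r\big(\eta^*(x),\Ts^\top\phi_\rms(x)\big)\le2J(\Ts)+\kappa\norm{t-\eta^*}^2 .
\]
Averaging over $\calB$ and using Lemma~\ref{lem:erm}, we get
\begin{equation}\label{eq:step1}
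\E_\calB\big[R(\pis)-R^*\big]\le\kappa\Big(2\rsw+4B\sqrt{K\tr\Sigma_\rms/N}+\norm{t-\eta^*}^2\Big).
\end{equation}

\subsubsection*{Step 2: from the teacher to the truth.}

Let $\Pi$ be the orthogonal projection of $L^2(\mathcal D_x;\R^K)$ onto the subspace $\{\Theta^\top\phi_\rms:\Theta\in\R^{d_\phi\times K}\}$. The distances from $t$ and $\eta^*$ to this subspace are at most $\sqrt{\rsw}$ and $\sqrt{\rho_\rms}$. Therefore
\begin{equation}\label{eq:outside}
\norm{(I-\Pi)(t-\eta^*)}\le\sqrt{\rsw}+\sqrt{\rho_\rms}.
\end{equation}
The normal equations give $\Pi g=\E[g\phi_\rms^\top]\Sigma_\rms^{-1}\phi_\rms$, and hence $\norm{\Pi g}=\norm{\Sigma_\rms^{-1/2}\E[\phi_\rms g^\top]}_F$. Since $\phi_\rmw$ lies in the range of $\Sigma_\rmw$ almost surely,
\begin{equation}\label{eq:overlap}
\norm{\Pi(\Delta^\top\phi_\rmw)}^2=\norm{M\Sigma_\rmw^{1/2}\Delta}_F^2\le\dsw\,\lambda_{\max}(\Sigma_\rmw)\norm{\Delta}_F^2 .
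\end{equation}
Also $t-\eta^*=\Delta^\top\phi_\rmw+\big((\Theta_\rmw^*)^\top\phi_\rmw-\eta^*\big)$, so
\begin{equation}\label{eq:inside}
\norm{\Pi(t-\eta^*)}\le\norm{\Pi(\Delta^\top\phi_\rmw)}+\sqrt{\rho_\rmw}.
\end{equation}
Square \eqref{eq:outside} and \eqref{eq:inside} and add them. By the Pythagorean theorem and \eqref{eq:overlap},
\begin{equation}\label{eq:step2}
\norm{t-\eta^*}^2\le2\Big(\rsw+\rho_\rms+\rho_\rmw+\dsw\,\lambda_{\max}(\Sigma_\rmw)\norm{\Delta}_F^2\Big).
\end{equation}
Substituting \eqref{eq:step2} into \eqref{eq:step1} and averaging over the teacher proves \eqref{eq:main}.\qed

\begin{remark}[largest canonical correlation]
Inequality \eqref{eq:overlap} remains true with $\norm{M}_{\mathrm{op}}^2$ in place of $\dsw$, and so does Theorem~\ref{thm:main}. This coefficient is at most $\min\{1,\dsw\}$.
\end{remark}

\section{Concluding Remarks}

The W2S decision-risk bound follows from a guarantee that the student imitates its teacher and a deterministic estimate of the teacher's error. The proof also shows a limit of the bound. By \eqref{eq:quad}, the teacher's own policy $x\mapsto w_{t(x)}$ has excess risk at most $\kappa\norm{t-\eta^*}^2$, so by \eqref{eq:step2} it satisfies \eqref{eq:main} as well. The bound can be set against a strong model trained on labels alone, as Ji and Xu do, but it does not by itself show that the student improves on the teacher. Explaining such an improvement calls for an analysis that does not charge the imitation error in full.

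\appendix
\section{Omitted Proofs in Section~\ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:regret}}

At a point where softmax takes the value $p$, its derivative in direction $h$ has entries $p_k(h_k-p^\top h)$. The $\ell_1$ norm of this vector is at most the standard deviation of $h$ under $p$, hence at most $\norm{h}_\infty$. Integration along a segment gives the familiar bound $\norm{\softmax(u)-\softmax(v)}_1\le\norm{u-v}_\infty$. Thus $f_u-f_v$ is $\delta$-Lipschitz on $\calW$, where $\delta=G\norm{u-v}_\infty$. Its increment from $w_u$ to $w_y$ is the left side of
\begin{equation}\label{eq:increment}
r(u,y)-r(v,y)+r(v,u)\le\delta\norm{w_y-w_u}_2 .
\end{equation}
Since $w_v$ minimizes the $\mu$-strongly convex function $f_v$ over a convex set,
\begin{equation}\label{eq:growth}
r(v,y)\ge\tfrac{\mu}{2}\norm{w_y-w_v}_2^2\qquad\text{for all }v,y\in\R^K.
\end{equation}

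By the triangle inequality, the estimate $\delta s\le\mu s^2/2+\delta^2/(2\mu)$, and \eqref{eq:growth},
\[
\delta\norm{w_y-w_u}_2\le\delta\norm{w_y-w_v}_2+\delta\norm{w_u-w_v}_2\le r(v,y)+r(v,u)+\delta^2/\mu .
\]
Inserting this in \eqref{eq:increment} and cancelling $r(v,u)$ proves \eqref{eq:transfer}.

Next set $y=v$ in \eqref{eq:increment}. The left side becomes $r(u,v)+r(v,u)$, which is at least $\mu\norm{w_u-w_v}_2^2$ by \eqref{eq:growth}. Hence $\norm{w_u-w_v}_2\le\delta/\mu$. For any $y$ it follows that $|r(y,u)-r(y,v)|=|f_y(w_u)-f_y(w_v)|\le G\delta/\mu$, which is \eqref{eq:lip}.\qed

\subsection{Proof of Lemma~\ref{lem:erm}}

All suprema are over $\HB$. They are measurable and integrable, since $\ell_\Theta(x)$ is continuous in $\Theta$ and $|\ell_\Theta(x)|\le|\ell(x,0)|+\kappa B\norm{\phi_\rms(x)}_2$.

Let $\widehat J(\Theta)=N^{-1}\sum_j\ell_\Theta(x_j)$. For each fixed $\Theta\in\HB$ we have $\E\widehat J(\widehat\Theta)\le\E\widehat J(\Theta)=J(\Theta)$. Take an independent copy $(x_j')$ of the sample and independent uniform signs $(\sigma_j)$. By Jensen's inequality and the exchangeability of $x_j$ and $x_j'$,
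\begin{equation}\label{eq:sym}
\begin{split}
\E J(\widehat\Theta)-\inf_{\HB} J\le\E\sup_\Theta\,(J-\widehat J)(\Theta)
&\le\frac1N\,\E\sup_\Theta\sum_j\sigma_j\big(\ell_\Theta(x_j')-\ell_\Theta(x_j)\big)\\
&\le\frac2N\,\E\sup_\Theta\sum_j\sigma_j\ell_\Theta(x_j).
\end{split}
\end{equation}

Following \citet{maurer2016}, we replace the summands by linear functions of $\Theta$, one at a time. Let $\varepsilon$ be uniform on $\{\pm1\}^K$. For $h\in\R^K$, the identity $h_k=\E[\varepsilon_k\,\varepsilon^\top h]$ shows that $\norm{h}_\infty\le\E|\varepsilon^\top h|$. Fix $x$ and put $Z_\Theta=\kappa\,\varepsilon^\top\Theta^\top\phi_\rms(x)$, so that $\ell_\Theta(x)-\ell_{\Theta'}(x)\le\E_\varepsilon|Z_\Theta-Z_{\Theta'}|$. For a uniform sign $\sigma$ and any bounded $F:\HB\to\R$,
\begin{align*}
2\,\E_\sigma\sup_\Theta\big[F(\Theta)+\sigma\ell_\Theta(x)\big]
&=\sup_{\Theta,\Theta'}\big[F(\Theta)+F(\Theta')+\ell_\Theta(x)-\ell_{\Theta'}(x)\big]\\
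&\le\E_\varepsilon\sup_{\Theta,\Theta'}\big[F(\Theta)+F(\Theta')+|Z_\Theta-Z_{\Theta'}|\big]\\
&=2\,\E_\varepsilon\sup_\Theta\big[F(\Theta)+Z_\Theta\big].
\end{align*}
In the last line, the symmetry between $\Theta$ and $\Theta'$ removes the absolute value. The supremum then splits into two parts, which have equal means because $\varepsilon$ and $-\varepsilon$ have the same law.

Apply this for $j=1,\dots,N$ in turn, each time with a fresh copy $\varepsilon_j$ of $\varepsilon$. At step $j$, condition on the sample and all other signs, and let $F$ be the sum of the other $N-1$ terms. The result is
\begin{align*}
\E\sup_\Theta\sum_j\sigma_j\ell_\Theta(x_j)
&\le\kappa\,\E\sup_\Theta\sum_j\varepsilon_j^\top\Theta^\top\phi_\rms(x_j)\\
&=\kappa B\,\E\Big\lVert\sum_j\phi_\rms(x_j)\varepsilon_j^\top\Big\rVert_F
\le\kappa B\sqrt{NK\tr\Sigma_\rms}.
\end{align*}
The final step is Cauchy--Schwarz: the matrices $\phi_\rms(x_j)\varepsilon_j^\top$ are independent and centered, and each has mean squared Frobenius norm $K\tr\Sigma_\rms$. Together with \eqref{eq:sym}, this proves the lemma.\qed

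\end{document}
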